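# Near-Optimal Federated AUC Maximization with Cyclic Client Participation

Claude

*Autonomous unpublished manuscript*

## Abstract

In cyclic federated learning, $N$ clients form $K$ groups that become available in a fixed order, and $M$ clients of the available group are sampled in each round. For AUC maximization under a $\mu$-Polyak–Łojasiewicz (PL) condition, Vangapally et al. (2026) give $\widetilde O(K/(\mu^{3/2}\epsilon^{1/2}))$ communication rounds and $\widetilde O(1/(\mu^2M\epsilon))$ iterations. We improve both bounds. Suppose the pair losses are $L$-smooth and $\rho$-weakly convex, and let $\chi=\sqrt{L\rho}/\mu\le L/\mu$. When whole groups participate, our algorithm uses $\widetilde O(K\chi)$ rounds and $\widetilde O(K\chi+\chi^2/M+\sigma_*^2/(\mu M\epsilon))$ iterations, where $\sigma_*^2$ is the variance at the minimizers. We also determine the additional cost of sampling within groups. Whenever $\rho/\mu$ exceeds an absolute constant, lower bounds for arbitrary randomized algorithms show that our round and iteration counts are simultaneously optimal up to logarithmic factors. The results extend to general pairwise losses with $\chi=L/\mu$.

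## 1 Introduction

Federated learning (FL) is often applied to tasks with rare positive examples, such as diagnosis and fraud detection. A natural training target for these tasks is the area under the ROC curve (AUC). Given a scoring model $h(w;z)$ and a surrogate loss $\psi$, one solves

$$
\min_{w\in\mathbb R^d}F(w)=\mathbb E_{z,z'}f(w;z,z'),\qquad f(w;z,z')=\mathbb I_+(z)\,\mathbb I_-(z')\,\psi\big(h(w;z),h(w;z')\big).\tag{1}
$$

Here $z,z'$ are independent examples, and $\mathbb I_\pm$ indicate their labels. The two examples usually belong to different clients, which under a cyclic schedule may never be online together.

Vangapally et al. (2026) studied (1) under such a schedule. Their main result, Theorem 4.5, treats the minimax form of the squared surrogate under the PL condition. They leave the gap to lower bounds open. We close this gap in the PL regime, up to logarithmic factors.

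**Faster rates for the minimax formulation.** Communication becomes polylogarithmic in $1/\epsilon$, and its dependence on $\mu$ is accelerated. The leading iteration term improves by a factor $1/\mu$. We need no bound on gradients, and we need variance bounds only at minimizers. The main tool is an accelerated method that keeps snapshots of both of its sequences at every dyadic time scale.

**Matching lower bounds.** Every term of our bounds is necessary. The round lower bounds allow any finite amount of local computation. The terms involving $\chi$ persist even when every pair loss is stationary at the optimum.

**General pairwise losses.** Exchanging prediction scores extends the method to other surrogates, which improves Theorem 5.3 of Vangapally et al.

The table compares the rates for $M=N/K$. Logarithms are omitted, and the first two rows also omit smoothness and variance constants.

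| | Rounds | Iterations |
|---|---|---|
| Vangapally et al. (2026) | $\frac{K}{\mu^{3/2}\epsilon^{1/2}}$ | $\frac1{\mu^2M\epsilon}$ |
| Yuan et al. (2021), $K=1$ only | $\frac1\mu$ | $\frac1{\mu\epsilon}+\frac1{\mu^2M\epsilon}$ |
| Theorems 4.5 and 4.7 (upper and lower) | $K\chi$ | $K\chi+\frac{\chi^2}M+\frac{\sigma_*^2}{\mu M\epsilon}$ |

## 2 Related Work

### 2.1 Federated AUC Maximization

The minimax form of the squared surrogate is due to Ying et al. (2016). Guo et al. (2020) solved it in FL with a stagewise proximal method. Yuan et al. (2021) added control variates and reached $\widetilde O(1/\mu)$ rounds with full participation. Guo et al. (2023) introduced the active–passive exchange of scores that we use in Section 5.

### 2.2 Cyclic Participation

Cho et al. (2023) analyzed FedAvg in the cyclic model under the PL condition. Crawshaw and Liu (2024) obtained $O(LKN/(M\epsilon^2))$ rounds for finding an $\epsilon$-stationary point. Both works concern objectives that decompose over clients.

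### 2.3 Variance Reduction and Lower Bounds

**Algorithms.** PAGE (Li et al., 2021) attains the leading term $\sigma^2/(\mu\epsilon)$ in centralized PL optimization with smooth samples. For $n$ weakly convex components, Condat and Richtárik (2025) bound its cost by $\widetilde O(n+L/\mu+\sqrt n\chi)$.

Our method builds on three known ideas:

- the proximal reduction for weakly convex problems (Carmon et al., 2018);
- the snapshot momentum of Katyusha (Allen-Zhu, 2017);
- nested and tree-structured gradient estimators (Zhou et al., 2018; Arora et al., 2023).

Woodworth and Srebro (2021) studied acceleration for convex losses with variance bounded at the optimum.

**Lower bounds.** Yue et al. (2023) proved that deterministic methods need $\Omega((L/\mu)\log(1/\epsilon))$ gradients for smooth PL functions. Bai et al. (2024) treated finite sums and networks under mean-squared smoothness. Peng et al. (2026) treated individually smooth finite sums by spreading hidden information over all components, a principle that our second construction shares.

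Our first construction adapts the chains of Carmon et al. (2021) and Yue et al., with the odd–even split of Arjevani and Shamir (2015). Both constructions use random rotations (Woodworth and Srebro, 2016; Carmon et al., 2020). The $\Omega(L\sigma^2/(\mu^2\epsilon))$ bound of Masiha et al. (2026) concerns general bounded-variance oracles, so it does not apply to smooth sample losses.

## 3 Preliminaries and Notations

A function is $L$-smooth if its gradient is $L$-Lipschitz. It is $\rho$-weakly convex if adding $\frac\rho2\|\cdot\|^2$ makes it convex. For a random vector, $\operatorname{Var}X=\mathbb E\|X-\mathbb EX\|^2$.

**Participation.** Client $i$ has distribution $P_i$, and the examples in (1) follow $\frac1N\sum_iP_i$. The probability of a positive label is $p\in(0,1)$. There are $K$ groups of size $N/K$, visited in a fixed order. Each round samples $M$ clients of the current group uniformly without replacement, independently of other rounds. A *cycle* consists of $K$ rounds.

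**Complexity.** A participant receives a message, computes locally, and replies. It may draw and store examples from its distribution. A *query* returns the label, $h(w;z)$ and $\nabla h(w;z)$ for one such example at a chosen $w$. The model is accessible only through queries.

The communication complexity $\mathcal R$ is the number of rounds. The iteration complexity is $\mathcal T=\sum_r\max\{1,I_r\}$, where $I_r$ is the largest number of queries made by a participant in round $r$. Both are deterministic budgets. Our lower bounds place no restriction on messages, memory or randomization.

**Notations.** For a vector-valued function $\zeta(z,z')$, let $\bar\zeta_{ij}$ and $v_{ij}$ be its mean and variance under $P_i\otimes P_j$. Define

$$
V_0(\zeta)=\frac1{N^2}\sum_{i,j}\|\bar\zeta_{ij}\|^2,\qquad V_1(\zeta)=\frac1{N^2}\sum_{i,j}v_{ij}.
$$

Then $V_0+V_1=\mathbb E\|\zeta\|^2$, and $\sqrt{V_0},\sqrt{V_1}$ are seminorms. We write $t_j=2^j\lfloor t/2^j\rfloor$. For $t\ge1$, let $2^{j(t)}$ be the largest power of two dividing $t$.

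## 4 Minimax Optimization

Take $\psi(s,s')=(1-s+s')^2$. The minimax formulation is $\min_{w,a,b}\phi(w,a,b)$, where

$$
\phi=p(1-p)\max_\alpha\Big\{\mathbb E_+(h-a)^2+\mathbb E_-(h-b)^2+2(1+\alpha)(m_--m_+)-\alpha^2\Big\}.
$$

Here $\mathbb E_\pm$ conditions on the label, and $m_\pm(w)=\mathbb E_\pm h(w;z)$. The maximizer is $\alpha=m_--m_+$, so

$$
\phi(w,a,b)=F(w)+p(1-p)\big[(a-m_+(w))^2+(b-m_-(w))^2-1\big].\tag{2}
$$

We therefore eliminate $(a,b,\alpha)$ and work with $F$.

**Assumption 4.1.** For constants $0<\mu\le\rho\le L$:

1. $F$ attains its minimum $F^*$, and $F(w_0)-F^*\le\Delta$.
2. $\|\nabla F(w)\|^2\ge2\mu(F(w)-F^*)$ for all $w$.
3. Every $f(\cdot;z,z')$ is $L$-smooth and $\rho$-weakly convex.
4. At every minimizer $w^*$, we have $V_0(\nabla f(w^*))\le D_*^2$ and $V_1(\nabla f(w^*))\le\sigma_*^2$.

**Remark.** The choice $\rho=L$ is always admissible, and linear scoring models allow $\rho=\mu$. Appendix A derives these conditions from those of Vangapally et al. It also shows how to recover $(a,b)$.

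The algorithm communicates only through the following estimator.

**Lemma 4.2.** For $n,m\ge1$, the server can arrange two independent weighted samples $\widehat P,\widehat P'$ such that, for every fixed square-integrable $\zeta$, the estimator $(\widehat P\otimes\widehat P')\zeta$ is unbiased and has variance at most

$$
8\big(V_0(\zeta)/n+V_1(\zeta)/m\big).
$$

This takes $O(K+\min\{n,N\}\log(2n)/M)$ rounds. Evaluating the samples at two points takes iterations of the same order, plus $O(m\log(2n)/M)$.

Let $\mathrm{Grad}_{n,m}(x)$ be this estimator for $\zeta=\nabla f(x)$. Let $\mathrm{Diff}_m(x,y)$ be the estimator for $\zeta=\nabla f(x)-\nabla f(y)$, with both parameters equal to $8m$. Every call uses fresh samples.

For a positive–negative pair, $\nabla f=2(1-h+h')(\nabla h'-\nabla h)$. This is a sum of products of a function of $z$ and a function of $z'$. A participant therefore uploads only the sums of $1,h,\nabla h,h\nabla h$ over its examples of the relevant class, which is $2d+2$ numbers per point. Clients keep no state.

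Given a center $c$ and an estimate $G$ of $\nabla F(c)$, Algorithm 1 approximately minimizes

$$
\Psi(x)=F(x)+\langle G-\nabla F(c),x-c\rangle+\rho\|x-c\|^2.\tag{3}
$$

> **Algorithm 1: Multiscale Accelerated Solver, $\mathrm{MAS}(c,G)$**
>
> Let $\theta=\frac1{32}\sqrt{\rho/L}$, and let $J$ be the least positive integer with $2^J\theta\ge2(J+2)$. Set $\omega_j=2^{-j-1}$ for $0\le j<J$ and $\omega_J=2^{-J}$.
>
> Initialize $x_0=u_0=c$ and $G_0=G$. For $t=0,\dots,2^J-1$:
>
> 1. Set $\bar x=\sum_j\omega_jx_{t_j}$, $\bar u=\sum_j\omega_ju_{t_j}$ and $y=(1-\theta)\bar x+\theta\bar u$.
> 2. Set $g=G_t+\mathrm{Diff}_1(y,x_t)+2\rho(y-c)$.
> 3. Set $u_{t+1}=(1-\theta)\bar u+\theta y-\theta g/\rho$ and $x_{t+1}=(1-\theta)\bar x+\theta u_{t+1}$.
> 4. If $t+1<2^J$, let $j=j(t+1)$ and $G_{t+1}=G_{t+1-2^j}+\mathrm{Diff}_{4^j}(x_{t+1},x_{t+1-2^j})$.
>
> Return $x_{2^J}$.

> **Algorithm 2: One stage, started at $c_0$**
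>
> Let $S=2^{J'}$ be the least power of two with $S\ge240\rho/\mu$. Set
> $$m_0=\frac{24J'L}\rho,\qquad n=2^{15}\Big(\chi^2+\frac{D_*^2}{\mu\epsilon}\Big),\qquad m=2^{15}\Big(\chi^2+\frac{\sigma_*^2}{\mu\epsilon}\Big).$$
> Compute $G_0=\mathrm{Grad}_{n,m}(c_0)$. For $k=0,\dots,S-1$:
>
> 1. Set $c_{k+1}=\mathrm{MAS}(c_k,G_k)$.
> 2. If $k+1<S$, let $j=j(k+1)$ and $G_{k+1}=G_{k+1-2^j}+\mathrm{Diff}_{m_04^j}(c_{k+1},c_{k+1-2^j})$.
>
> Return $c_k$ for a uniformly random $k\in\{0,\dots,S-1\}$.

An error made at scale $j$ remains in the gradient estimate for $2^j$ steps. In Algorithm 1, mixing the past $x$-iterates controls the size of this error. Mixing the past $u$-iterates controls its correlation with later steps.

**Lemma 4.3.** The output $x$ of Algorithm 1 satisfies $\mathbb E\Psi(x)-\min\Psi\le\frac12(\Psi(c)-\min\Psi)$.

**Lemma 4.4.** The output $c$ of Algorithm 2 satisfies $\mathbb EF(c)-F^*\le\frac12(F(c_0)-F^*)+\frac\epsilon4$.

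Recall that $\chi=\sqrt{L\rho}/\mu$, and define

$$
\mathcal R^*=K\chi+\frac{\chi\min\{\chi,\sqrt N\}}M+\frac1M\min\Big\{N,\frac{D_*^2}{\mu\epsilon}\Big\},\qquad
\mathcal T^*=\mathcal R^*+\frac1M\Big(\chi^2+\frac{\sigma_*^2}{\mu\epsilon}\Big).
$$

**Theorem 4.5.** Under Assumption 4.1, let $0<\epsilon\le\Delta$ and run $\lceil\log_2(2\Delta/\epsilon)\rceil$ consecutive stages from $w_0$. The output satisfies $\mathbb EF(\widehat w)-F^*\le\epsilon$. The method uses $\widetilde O(\mathcal R^*)$ rounds and $\widetilde O(\mathcal T^*)$ iterations. Here $\widetilde O$ hides only absolute constants and powers of $\log(2+\chi+\Delta/\epsilon+D_*^2/(\mu\epsilon))$.

A bounded smooth function is globally PL only if it is constant, because $\|\nabla F\|^2\le2L(\sup F-F)$. For models with bounded scores, the following local version is the relevant one.

**Corollary 4.6.** Suppose the PL inequality holds only on $\{F-F^*\le\bar\Delta\}$, where $\bar\Delta\ge\Delta$. Then the same algorithm satisfies $\mathbb E[(F(\widehat w)-F^*)\mathbf 1_{\mathcal E}]\le\epsilon$ for an event $\mathcal E$ of probability $1-O(\Delta/\bar\Delta)$.

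**Theorem 4.7.** There are absolute constants $c,C>0$ with the following property. Let $N\ge4$, $C\mu\le\rho\le L$ and $0<\epsilon\le c\Delta$, with any admissible $K,M$ and any $\sigma_*,D_*\ge0$. Suppose finite budgets satisfy $\mathcal R<c\mathcal R^*$ or $\mathcal T<c\mathcal T^*$. Then there is a dimension in which every randomized algorithm with these budgets has $\mathbb EF(\widehat w)-F^*>\epsilon$ on some squared-loss instance satisfying Assumption 4.1.

**Remark (comparison with prior work).** For $M=N/K$, we have $\mathcal R^*=O(K\chi)$. This is at most $O(KL/\mu)$, and it is $O(K\sqrt{L/\mu})$ for linear models. Even at $K=1$, the leading iteration term improves that of Yuan et al. (2021) by a factor $1/\mu$.

**Remark (sampling within groups).** The bound of Vangapally et al. has no dependence on $N$. The proof of their Lemma 4.3 identifies the gradient averaged over sampled clients with the full gradient, which is exact when $M=N/K$. For smaller $M$, Theorem 4.7 shows that the additional terms in $\mathcal R^*$ cannot be avoided under Assumption 4.1. For fixed $N$, our round count remains polylogarithmic in $1/\epsilon$.

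## 5 Pairwise Objective

For a general differentiable $\psi$, write $\nabla f=\gamma_1+\gamma_2$, where

$$
\gamma_1=\mathbb I_+(z)\mathbb I_-(z')\,\partial_1\psi(h,h')\nabla h,\qquad
\gamma_2=\mathbb I_+(z)\mathbb I_-(z')\,\partial_2\psi(h,h')\nabla h'.
$$

To estimate $\gamma_1$, draw $\widehat P'$ first and collect its scores at the required points. The server forwards the weighted scores to the participants of $\widehat P$, who return their contributions to $(\widehat P\otimes\widehat P')\gamma_1$. Estimate $\gamma_2$ symmetrically with fresh samples, and add the two estimates.

**Assumption 5.1.** Parts 1 and 2 of Assumption 4.1 hold. Both $\gamma_1$ and $\gamma_2$ are $L/2$-Lipschitz in $w$, where $L\ge\mu$. Part 4 holds with $\gamma=(\gamma_1,\gamma_2)$ in place of $\nabla f$.

**Theorem 5.2.** Under Assumption 5.1, Theorem 4.5 and Corollary 4.6 hold for these estimators with $\rho=L$ and $\chi=L/\mu$. If $N\ge4$ and both $L/\mu$ and $\Delta/\epsilon$ exceed an absolute constant, the two complexity bounds are optimal for this class up to logarithmic factors.

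**Remark.** Vangapally et al. assume that $\psi$ and $h$ are Lipschitz and smooth, with constants $C_\psi,L_\psi$ and $C_h,L_h$. One may then take $L=4L_\psi C_h^2+2C_\psi L_h$ and $\sigma_*^2=D_*^2=2C_\psi^2C_h^2$. Their version with separate positive and negative datasets is covered by letting each $z$ contain one example of each class.

## 6 Conclusion

We determined the round and iteration complexities of cyclic federated AUC maximization under the PL condition, up to logarithmic factors. One method attains both. The cyclic schedule costs $K\chi$ rounds, and the effect of client heterogeneity saturates at $N/M$ rounds.

## 7 Limitations and Future Work

The logarithmic factors are not optimized, and the algorithm needs bounds on the problem parameters. The lower bounds use high-dimensional black-box scoring models and require $\rho\ge C\mu$. For general pairwise losses, the number of exchanged scores grows with the batch size, and evaluations of $\psi$ are not counted as model queries. We have not evaluated the method experimentally.

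## Appendix A. Relation to the Earlier Assumptions

At $(w,m_+(w),m_-(w))$, identity (2) gives $\nabla\phi=(\nabla F,0,0)$ and $\phi-\min\phi=F-F^*$. Hence the PL condition for $\phi$ implies the PL condition for $F$ with the same $\mu$. By (2), the initial gap of $F$ is at most that of $\phi$.

For a positive example, the minimax sample loss is

$$
(1-p)\big[(h-a)^2-2(1+\alpha)h\big]-p(1-p)\alpha^2.
$$

Vangapally et al. assume that it is smooth and has a bounded primal gradient. Its $a$-derivative is $-2(1-p)(h-a)$, so fixing $a$ shows that $h$ is bounded and Lipschitz. Its $w$-gradients at $\alpha=1$ and $\alpha=0$ differ by $-2(1-p)\nabla h$, so $h$ is smooth. Negative examples are treated in the same way.

Suppose, then, that $|h|\le\bar h$ and that $h$ is $C_h$-Lipschitz and $L_h$-smooth. For a positive–negative pair, almost everywhere,

$$
\nabla^2f=2(\nabla h'-\nabla h)(\nabla h'-\nabla h)^\top+2(1-h+h')(\nabla^2h'-\nabla^2h).
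$$

Parts 3 and 4 of Assumption 4.1 thus hold with

$$
\rho=\max\{\mu,4(1+2\bar h)L_h\},\qquad L=8C_h^2+\rho,\qquad \sigma_*=D_*=4(1+2\bar h)C_h.
$$

To recover $(a,b)$, apply Lemma 4.2 at $\widehat w$ to $h\mathbb I_+/p$ and $h\mathbb I_-/(1-p)$, with $n=m=1+16\bar h^2/\epsilon$. By (2), the expected gap of $\phi$ is then at most $2\epsilon$. This step takes $\widetilde O(K+\min\{N,\bar h^2/\epsilon\}/M)$ rounds and $\widetilde O(K+\bar h^2/(M\epsilon))$ iterations.

## Appendix B. Analysis of the Algorithm

### B.1 Auxiliary Bounds

Define

$$
Q(x,y)=\mathbb E\|\nabla f(x)-\nabla f(y)\|^2,\qquad
\mathcal B(x,y)=F(x)-F(y)-\langle\nabla F(y),x-y\rangle+\rho\|x-y\|^2.
$$

The function $\sqrt Q$ is symmetric and satisfies the triangle inequality. Every subproblem (3) is $\rho$-strongly convex and $3L$-smooth, with Bregman divergence $\mathcal B$.

The function $\tilde f=f+\frac\rho2\|\cdot\|^2$ is convex and $2L$-smooth. Cocoercivity gives

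$$
\mathbb E\|\nabla\tilde f(x)-\nabla\tilde f(y)\|^2\le4L\big(\mathcal B(x,y)-\tfrac\rho2\|x-y\|^2\big).
$$

Hence $Q\le8L\mathcal B+(2\rho^2-4L\rho)\|x-y\|^2$. Together with Lemma 4.2, this yields

$$
Q(x,y)\le8L\mathcal B(x,y),\qquad \operatorname{Var}\mathrm{Diff}_m(x,y)\le Q(x,y)/m.\tag{4}
$$

By induction, all iterates have finite second moments.

We also use quadratic growth (Karimi et al., 2016): every $w$ has a minimizer $w^*$ with

$$
\|w-w^*\|^2\le2(F(w)-F^*)/\mu.\tag{5}
$$

Indeed, along the gradient flow the gap tends to zero, and $\frac{d}{dt}\sqrt{F-F^*}\le-\sqrt{\mu/2}\,\|\dot w\|$. This argument uses the PL inequality only on the sublevel set of $w$.

### B.2 Proof of Lemma 4.2

Construct $\widehat P$ as follows, and then construct $\widehat P'$ independently in the same way.

- **Case $n\le N$.** Run $E=\lceil n/(KM)\rceil$ cycles. Each participant draws $I=\lceil m/(EKM)\rceil$ examples, each of weight $1/(EKMI)$.
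- **Case $n>N$.** Run $E=\lceil\frac N{KM}\ln(2n)\rceil$ cycles. A given client appears with probability $q=1-(1-KM/N)^E\ge1-\frac1{2n}$. Each participant draws $I=\lceil m/N\rceil$ examples. Keep only each client's first report, with weight $1/(qNI)$ per example.

This uses $EK$ rounds and $O(EKI)$ iterations. Since $KM\le N$, the stated costs follow.

Let $\pi_i$ be the total weight of client $i$. In both cases $\mathbb E\pi_i=1/N$, $\sum_i\pi_i\le2$, and every example has weight at most $2/m$. Moreover, for fixed vectors $b_i$,

$$
\operatorname{Var}\sum_i\pi_ib_i\le\frac1{nN}\sum_i\|b_i\|^2.\tag{6}
$$

In the first case, (6) holds because rounds are independent and sampling without replacement does not increase variance. In the second case, it follows from Jensen's inequality and $\mathbb E(N\pi_i-1)^2=(1-q)/q\le1/n$.

Given the participants, the estimator has mean $X=\sum_{i,j}\pi_i\pi'_j\bar\zeta_{ij}$, so it is unbiased. By (6) and Cauchy–Schwarz,

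$$
\mathbb E\operatorname{Var}(X\mid\pi')\le2V_0/n,\qquad \operatorname{Var}\mathbb E[X\mid\pi']\le V_0/n.
$$

Again given the participants, two terms of the estimator are independent unless they share an example. If they share one, their covariance is at most the average of their variances. The terms sharing an example with a given term have total weight at most $8/m$. The conditional variance is therefore at most $\frac8m\sum_{i,j}\pi_i\pi'_jv_{ij}$, whose expectation is $8V_1/m$. The law of total variance completes the proof. ∎

### B.3 Proof of Lemma 4.3

Let $x^\star$ minimize $\Psi$, and set

$$
Z_t=\Psi(x_t)-\Psi(x^\star)+\tfrac\rho2\|u_t-x^\star\|^2.
$$

Fix $t$. Write $u^+=u_{t+1}$, $\xi=g-\nabla\Psi(y)$, $\mathcal B_j=\mathcal B(x_{t_j},y)$ and $d_j=\|u^+-u_{t_j}\|^2$.

**One step.** Let $\ell(x)=\Psi(x)-\mathcal B(x,y)$ be the linearization of $\Psi$ at $y$. We have $\sum_j\omega_j=1$ and $x_{t+1}-y=\theta(u^+-\bar u)$. Smoothness and Jensen's inequality give

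$$
\Psi(x_{t+1})\le(1-\theta)\sum_j\omega_j\big(\Psi(x_{t_j})-\mathcal B_j\big)+\theta\ell(u^+)+\tfrac32L\theta^2\sum_j\omega_jd_j.
$$

Strong convexity gives

$$
\ell(u^+)\le\Psi(x^\star)-\tfrac\rho2\|x^\star-y\|^2+\langle g-\xi,u^+-x^\star\rangle.
$$

The point $u^+$ minimizes the $\rho$-strongly convex quadratic

$$
\theta\langle g,u\rangle+\tfrac{\theta\rho}2\|u-y\|^2+\tfrac{(1-\theta)\rho}2\sum_j\omega_j\|u-u_{t_j}\|^2.
$$

Comparing its values at $u^+$ and $x^\star$ yields

$$
\theta\langle g,u^+-x^\star\rangle+\tfrac\rho2\|u^+-x^\star\|^2\le\tfrac{\theta\rho}2\|x^\star-y\|^2+\tfrac{(1-\theta)\rho}2\sum_j\omega_j\big(\|u_{t_j}-x^\star\|^2-d_j\big).
$$

Combine the three inequalities, using $\frac{(1-\theta)\rho}2-\frac32L\theta^2\ge\frac\rho4$:

$$
Z_{t+1}\le(1-\theta)\sum_j\omega_j(Z_{t_j}-\mathcal B_j)-\frac\rho4\sum_j\omega_jd_j-\theta\langle\xi,u^+-x^\star\rangle.\tag{7}
$$

**Noise.** Since $t_0=t$ and $t_J=0$, we can write $\xi=\xi'+\sum_{j<J}\xi_j$. Here $\xi'$ is the error of $\mathrm{Diff}_1(y,x_t)$, and

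$$
\xi_j=G_{t_j}-G_{t_{j+1}}-\big(\nabla F(x_{t_j})-\nabla F(x_{t_{j+1}})\big).
$$

If $t_j=t_{j+1}$, then $\xi_j=0$. Otherwise $t_j=t_{j+1}+2^j$, and $\xi_j$ is the error of a call to $\mathrm{Diff}_{4^j}$ made *after* $u_{t_j}$ was computed. Consequently,

$$
\mathbb E\langle\xi_j,u_{t_j}-x^\star\rangle=0,\qquad \mathbb E\langle\xi',u_t-x^\star\rangle=0.
$$

By (4) and the triangle inequality through $y$,

$$
\mathbb E\|\xi_j\|^2\le16L\,4^{-j}\,\mathbb E(\mathcal B_j+\mathcal B_{j+1}),\qquad \mathbb E\|\xi'\|^2\le8L\,\mathbb E\mathcal B_0.
$$

Young's inequality gives

$$
\theta|\langle\xi_j,u^+-u_{t_j}\rangle|\le\frac{\rho\omega_j}8d_j+\frac{2\theta^2}{\rho\omega_j}\|\xi_j\|^2,
$$

and the same bound holds for $\xi'$ with $j=0$. The $d_j$ terms are absorbed in (7). The remaining terms have expectation at most

$$
\frac{2\theta^2L}\rho\,\mathbb E\Big[16\mathcal B_0+32\sum_{j<J}2^{-j}(\mathcal B_j+\mathcal B_{j+1})\Big]\le\frac{384\,\theta^2L}\rho\sum_j\omega_j\mathbb E\mathcal B_j.
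$$

The coefficient equals $3/8\le1-\theta$. Thus $\mathbb EZ_{t+1}\le(1-\theta)\sum_j\omega_j\mathbb EZ_{t_j}$.

**Solving the recursion.** Let $\eta=\frac34 2^{-J}$. We show by induction that $\mathbb EZ_t\le(1-\eta t)Z_0$. We have $t+1-t_j\le2^j$, $\sum_j\omega_j2^j=(J+2)/2$ and $1-\eta t_j\ge1/4$. The induction hypothesis and the choice of $J$ therefore give

$$
\mathbb EZ_{t+1}\le\Big(1-\eta(t+1)+\frac{\eta(J+2)}2-\frac\theta4\Big)Z_0\le\big(1-\eta(t+1)\big)Z_0.
$$

Hence $\mathbb EZ_{2^J}\le Z_0/4$. Finally, strong convexity gives $Z_0\le2(\Psi(c)-\Psi(x^\star))$. ∎

### B.4 Proof of Lemma 4.4

Let $\Psi_k$ be the subproblem at $(c_k,G_k)$, with minimizer $\hat c_k$. Define

$$
e_k=G_k-\nabla F(c_k),\qquad \Gamma_k=\Psi_k(c_k)-\Psi_k(\hat c_k),\qquad \Sigma=\sum_{k<S}\mathbb E\Gamma_k.
$$

Also write $\nu=\mathbb E\|e_0\|^2$ and $\delta_0=F(c_0)-F^*$.

**Descent.** We have $\Psi_k(c_k)=F(c_k)$ and $F\le\Psi_k+\|e_k\|^2/(4\rho)$. Lemma 4.3 gives

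$$
\mathbb EF(c_{k+1})\le\mathbb EF(c_k)-\tfrac12\mathbb E\Gamma_k+\frac{\mathbb E\|e_k\|^2}{4\rho}.\tag{8}
$$

**Estimation error.** Note that $\mathcal B(x,\hat c_k)=\Psi_k(x)-\Psi_k(\hat c_k)$. The triangle inequality through $\hat c_k$, bound (4) and Lemma 4.3 give $\mathbb EQ(c_{k+1},c_k)\le24L\,\mathbb E\Gamma_k$.

The call defining $G_s$, with $j=j(s)$, therefore has mean squared error at most

$$
\frac{2^j}{m_04^j}\sum_{i=s-2^j}^{s-1}24L\,\mathbb E\Gamma_i.
$$

This error enters $e_k$ exactly when $s\le k<s+2^j$. Errors of different calls are martingale differences, so they are orthogonal. For a fixed $j$, the intervals $[s-2^j,s)$ are disjoint. Summing over the $J'$ scales gives

$$
\sum_{k<S}\mathbb E\|e_k\|^2\le S\nu+\frac{24LJ'}{m_0}\Sigma=S\nu+\rho\Sigma.\tag{9}
$$

Summing (8) and using $F(c_S)\ge F^*$, we obtain

$$
\Sigma\le4\delta_0+S\nu/\rho.\tag{10}
$$

**Use of the PL condition.** Put $r=\hat c_k-c_k$. Then $\rho\|r\|^2\le2\Gamma_k$ and $\nabla F(\hat c_k)=-e_k-2\rho r$. The PL inequality gives $F(\hat c_k)-F^*\le(\|e_k\|^2+8\rho\Gamma_k)/\mu$. Since

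$$
F(c_k)=\Gamma_k+F(\hat c_k)+\langle e_k,r\rangle+\rho\|r\|^2,
$$

Young's inequality and $\mu\le\rho$ yield

$$
F(c_k)-F^*\le\frac{13\rho}\mu\Gamma_k+\frac2\mu\|e_k\|^2.\tag{11}
$$

Average over $k$ and apply (9) and (10). The expected output gap is at most

$$
\frac{60\rho}{\mu S}\delta_0+\frac{17\nu}\mu\le\frac{\delta_0}4+\frac{17\nu}\mu.
$$

**Initial estimate.** Choose $w^*$ for $c_0$ as in (5). Then (4) gives $Q(c_0,w^*)\le24\chi^2\mu\delta_0$. By Lemma 4.2 and the choice of $n,m$,

$$
\frac{17\nu}\mu\le\frac{272}\mu\Big(\frac{D_*^2}n+\frac{\sigma_*^2}m+\frac{Q(c_0,w^*)}{\min\{n,m\}}\Big)\le\frac{\delta_0+\epsilon}4.\tag{12}
$$

This proves the lemma. ∎

### B.5 Main Proof of Theorem 4.5

By Lemma 4.4, the expected gap after $s$ stages is at most $2^{-s}\Delta+\epsilon/2$. This proves the accuracy claim.

Let $b_1,b_2,\dots\ge1$ be the subscripts of all $\mathrm{Diff}$ calls in one stage, and put $\mathcal W=\sum_i\sqrt{b_i}$. A loop of length $2^J$ makes $2^{J-j-1}$ calls at scale $j<J$. Hence

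$$
\mathcal W\le S\,2^J(J+1)+SJ'\sqrt{m_0}=O\big(\chi\log^2(2\chi)\big).
$$

This one quantity controls all costs. There are at most $\mathcal W$ calls, and

$$
\sum_ib_i\le\mathcal W^2,\qquad \sum_i\min\{b_i,N\}\le\mathcal W\min\{\mathcal W,\sqrt N\}.
$$

By Lemma 4.2, these calls take $\widetilde O(K\chi+\chi\min\{\chi,\sqrt N\}/M)$ rounds and $\widetilde O(\chi^2/M)$ additional iterations.

The call to $\mathrm{Grad}$ takes $\widetilde O(K+\min\{n,N\}/M)$ rounds and $\widetilde O(m/M)$ additional iterations. Since $\min\{\chi^2,N\}\le\chi\min\{\chi,\sqrt N\}$, summing over the stages gives the stated bounds. ∎

### B.6 Proof of Corollary 4.6

Consider a stage that starts in the sublevel set. Bounds (8)–(10) and (12) remain valid. Since $S\le480\rho/\mu$, they give

$$
\sum_k\mathbb E\|e_k\|^2/\rho=O(\delta_0+\epsilon),\qquad \mathbb EF(c_k)-F^*=O(\delta_0+\epsilon).
$$

Also, $F(\hat c_k)\le F(c_k)+\|e_k\|^2/(4\rho)$.

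Call the stage successful if $c_k$ and $\hat c_k$ lie in the sublevel set for the selected $k$. By Markov's inequality, it fails with probability $O((\delta_0+\epsilon)/\bar\Delta)$. On success, (11) holds. Its right side is always nonnegative, so the output gap times the indicator of success has expectation at most $\delta_0/2+\epsilon/4$.

By induction, the gap after $s$ stages, times the indicator that all of them succeeded, has expectation at most $2^{-s}\Delta+\epsilon/2$. The probabilities of a first failure sum to

$$
O\big((\Delta+\epsilon\log(2\Delta/\epsilon))/\bar\Delta\big)=O(\Delta/\bar\Delta).\qquad∎
$$

## Appendix C. Analysis of the Lower Bounds

Auxiliary symbols in this appendix are local to it. Write $\operatorname{clip}(s)=\min\{1,\max\{0,s\}\}$. Hessian bounds for functions with Lipschitz gradients are understood through mollification. The initial point is $w_0=0$.

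### C.1 Reduction to Chains

**From finite sums to AUC.** Let $f_i$ be differentiable functions with $f_i+C_0\ge1$. Choose a fraction $p\in[1/4,1/2]$ of the clients to hold only positive examples. Every other client holds one negative example with score $0$. Give the positive example $z_i$ the score

$$
h(w;z_i)=1-\sqrt{\frac{f_i(w)+C_0}{p(1-p)}}.
$$

Its pair loss is $(f_i+C_0)/(p(1-p))$, and $1/(p(1-p))\le6$. Thus $F-C_0$ is the average of the $f_i$ under the positive distribution. A query to $z_i$ is equivalent to a first-order query to $f_i$.

We use two allocations of $n$ examples:

- **Split**, for $n\le N/2$: there are $n\lfloor N/(2n)\rfloor$ positive clients. Each holds one example, and all examples occur equally often.
- **Shared**: there are $\lfloor N/2\rfloor$ positive clients, each with the uniform distribution on all $n$ examples.

Number the clients group by group, and list the queries within each round in client order. A *run* is a maximal consecutive sequence of queries to the same component. Queries to the negative example are ignored.

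**Chains.** A *chain of length $T$* consists of finitely many Lipschitz functions $g_i:\mathbb R^m\to\mathbb R$, a convex combination $g$ of them, and a threshold $\delta>0$. Call $y$ *hidden outside $S$* if $|y_j|<\delta$ for all $j\notin S$. We require three properties.

- **(C1)** Each $g_i$ is $L_0$-smooth and $\rho_0$-weakly convex, where $1\le\rho_0\le L_0$.
- **(C2)** The function $\Phi=\frac12\|\cdot\|^2+g$ is $\mu_0$-PL with $\mu_0\le1$. It has a unique minimizer $y^*$, with value $\Phi^*$. Moreover, $y^*+\nabla g_i(y^*)=0$ for all $i$, and $\Phi(0)-\Phi^*\le11T$.
- **(C3)** An *exposure rule* maintains a set $S$ of coordinates, initially empty. Before a query to component $i$, it enlarges $S$ as a function of $(S,i)$. Afterwards, $g_i(y)=g_i(y_S)$ for all $y$ hidden outside $S$, where $y_S$ sets the other coordinates to zero.

Call $S$ *small* if $\Phi(y)-\Phi^*\ge T/22$ for every $y$ hidden outside $S$.

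**Lemma C.1.** Allocate the components of a chain to positive clients so that their average is $g$. Suppose some $\lambda>0$ satisfies

$$
18\lambda L_0\le L,\qquad 6\lambda\rho_0\le\rho,\qquad \lambda\mu_0\ge8\mu.\tag{13}
$$

Suppose also that, with probability at least $1/2$ over participation, every query sequence within the budgets leaves $S$ small. Then there is a distribution of instances satisfying Assumption 4.1, with $\sigma_*=D_*=0$, on which every algorithm within the budgets has expected gap at least $\Delta/968$.

*Proof.* Fix a smooth $\kappa:\mathbb R\to[0,1]$ that equals $1$ on $(-\infty,1]$ and $0$ on $[4,\infty)$. Let $U\in\mathbb R^{d\times m}$ have uniformly random orthonormal columns. Define

$$
\Phi_i^U(x)=\tfrac12\|x\|^2+\kappa(\|x\|^2/\Lambda^2)\,g_i(U^\top x),
$$

and let $\Phi^U$ be the corresponding average.

Let $G$ bound $|g_i(0)|$ and the Lipschitz constants. For $\Lambda\ge1$, the second summand has gradient $O(G)$ and Hessian $\kappa\,U\nabla^2g_iU^\top+O(G/\Lambda)$. For a sufficiently large $\Lambda\ge2\sqrt T$, independent of $d$ and $U$, the following therefore hold:

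- Each $\Phi_i^U$ is $3L_0$-smooth, $\rho_0$-weakly convex, bounded below uniformly in $U$, and stationary at $Uy^*$.
- For $\|x\|\le\Lambda$, we have $\Phi^U(x)=\Phi(U^\top x)+\frac12\|x-UU^\top x\|^2$.
- For $\|x\|\ge\Lambda$, we have $\|\nabla\Phi^U(x)\|\ge\|x\|/2$ and $\|x\|^2/4\le\Phi^U(x)-\Phi^*\le\|x\|^2$.

Thus $\Phi^U$ is $\mu_0/8$-PL, with unique minimizer $Uy^*$. Take $f_i(w)=\lambda r^2\Phi_i^U(w/r)$, where $11T\lambda r^2=\Delta$. By (13), the associated AUC instance satisfies Assumption 4.1 with $\sigma_*=D_*=0$.

Work in the variable $x=w/r$. Consider a modified execution in which each query is answered using $g_i((U^\top x)_S)$. Condition on all randomness other than $U$. The next query and the next exposed set then depend only on the columns already exposed. Given those columns, each remaining column $U_j$ is uniform on a unit sphere in a subspace of dimension at least $d-m$. Hence, for $\|x\|\le2\Lambda$,

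$$
\Pr\big(|\langle U_j,x\rangle|\ge\delta\big)\le\frac{4\Lambda^2}{(d-m)\delta^2}.
$$

There are at most $M\mathcal T$ queries and one output. For large $d$, a union bound shows that, with probability at least $3/4$, each of these points with norm at most $2\Lambda$ has $U^\top x$ hidden outside the current $S$.

On this event, the modified and true executions coincide by induction. Indeed, the two functions agree in a neighborhood of each query, either by (C3) or because the cutoff vanishes.

With probability at least $1/4$, this event occurs and the final $S$ is small. The unscaled output gap is then at least $T/22$. This follows from smallness if $\|x\|\le\Lambda$, and from the third item above otherwise. Rescaling gives the claim. ∎

### C.2 A Chain That Forces Alternation

Let $T\ge W\ge1$ be integers, and let $B\ge2$. Put $\delta=2^{-13}/W$ and $y_0=1$. Define

$$
H(r)=W\!\int_0^r\operatorname{clip}\big(W(s-2\delta)\big)\,ds,\qquad \Pi(r)=\int_0^r\operatorname{clip}\big(2(s-\delta)\big)\,ds.
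$$

On $\mathbb R^T$, let $g_0=-\sum_t\Pi(y_t)$ and

$$
g_1=g_0+B\sum_{t\text{ odd}}H(y_{t-1}-y_t),\qquad g_2=g_0+B\sum_{t\text{ even}}H(y_{t-1}-y_t).
$$

Set $g=\frac1B(g_1+g_2)+(1-\frac2B)g_0$.

**Lemma C.2.** This is a chain with $L_0=2BW^2$, $\rho_0=2$ and $\mu_0=\Omega(W/T)$. Ignoring queries to $g_0$, the exposed set is small after at most $T/2$ runs.

*Proof.* Property (C1) follows from $0\le H''\le W^2$ and $0\le\Pi''\le2$.

**Values and exposure.** The function $s^2/2-\Pi(s)$ has minimum $\delta-1/4$ at $s=1$, and it is nonnegative on $[-\delta,\delta]$. Hence $y^*=\mathbf 1$ is the unique minimizer, and $y^*+\nabla g_i(y^*)=0$. Also $\Phi(0)-\Phi^*\le T/4+W$. Each coordinate with $|y_t|<\delta$ contributes at least $1/5$ to the gap.

Maintain $S=\{1,\dots,k\}$, and increase $k$ by one when the queried component contains $H(y_k-y_{k+1})$. Since $H=0$ on $(-\infty,2\delta]$ and $\Pi=0$ on $(-\infty,\delta]$, property (C3) holds. Each run increases $k$ at most once, and $k\le T/2$ makes $S$ small.

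**Gradient bound.** We claim that $\min_ty_t<3/4$ implies $\eta:=\|\nabla\Phi(y)\|>2^{-10}\sqrt W$. Suppose otherwise.

Put $\tau_t=H'(y_{t-1}-y_t)\ge0$, $\tau_{T+1}=0$ and $b(s)=\Pi'(s)-s$. Then $b\ge-\delta$ on $(-\infty,1]$, $b\ge1/8$ on $[3/4,7/8]$, and $b\ge1$ on $(-\infty,-1]$. Since $\partial_t\Phi=\tau_{t+1}-\tau_t-b(y_t)$, Cauchy–Schwarz gives

$$
\tau_{i+k}\ge\tau_i+\sum_{t=i}^{i+k-1}b(y_t)-\eta\sqrt k\qquad(i+k\le T+1).\tag{14}
$$

Let $t''$ be the first index with $y_{t''}<3/4$. Let $t'<t''$ be the last earlier index with $y_{t'}\ge7/8$. There is an $i\in(t',t'']$ with $\tau_i\ge W/16$:

- If $t''-t'\le W$, some drop $y_{i-1}-y_i$ is at least $1/(8W)$, which suffices.
- Otherwise, apply (14) to the $W$ indices following $t'$, and take $i=t'+W+1$.

In both cases $y_i\le1$.

We now show by induction that $\tau_{i+k}\ge W/32$ whenever $i+k\le T+1$. If this holds for all $l<k$, then $y_{i+l}\le1-l/(32W)$ for those $l$. With $x=(k-64W)_+$, inequality (14) gives

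$$
\tau_{i+k}\ge\frac W{16}-64W\delta+x-\eta\big(8\sqrt W+\sqrt x\big)\ge\frac W{16}-\frac W{128}-\frac W{128}-\frac{\eta^2}4\ge\frac W{32}.
$$

This contradicts $\tau_{T+1}=0$ and proves the claim.

**PL condition.** Write $\Phi-\Phi^*=\widetilde\Phi+R$, where

$$
\widetilde\Phi=\tfrac12\|y-\mathbf 1\|^2+\sum_tH(y_{t-1}-y_t),\qquad R=\sum_t\int_1^{y_t}(1-\Pi')\le0.
$$

The function $\widetilde\Phi$ is $1$-strongly convex with minimum $0$. Moreover, $\|\nabla R\|\le\sqrt T$, and $\nabla R=0$ when $\min_ty_t\ge3/4$. The claim therefore gives

$$
\Phi-\Phi^*\le\tfrac12\|\nabla\widetilde\Phi\|^2\le\tfrac12\big(1+2^{10}\sqrt{T/W}\big)^2\|\nabla\Phi\|^2.\qquad∎
$$

### C.3 A Chain That Forces Many Contacts

Let $n\ge100$, $1\le A\le\sqrt n$ and $T\ge1$. Fix a smooth nondecreasing $\Gamma$ that equals $0$ on $(-\infty,1/16]$ and $1$ on $[1/8,\infty)$. Define

$$
\varsigma(u)=\int_0^u\operatorname{clip}(2-|s|/2)\,ds,\qquad H(r)=\int_0^r\operatorname{clip}(s-\tfrac14)\,ds,\qquad \Pi(s)=10\,\Gamma(s)+\int_0^s\Gamma.
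$$

Thus $\varsigma(u)=u$ on $[-2,2]$, $\varsigma'=0$ outside $[-4,4]$, $|\varsigma(u)|\le\min\{|u|,3\}$ and $|\varsigma''|\le1/2$.

For $y\in\mathbb R^{n\times T}$, put $u=\sqrt n\,y$, $s_0=1$ and

$$
s_t=\frac1n\sum_i\varsigma(u_{i,t}),\qquad \beta_t=\Gamma(s_{t-1})-\Gamma(s_t).
$$

Let $\delta=1/(100\sqrt n)$ and $g=\frac1n\sum_ig_i$, where

$$
g_i(y)=\sum_{t=1}^T\Big[AH(\beta_t-u_{i,t}/A)-AH(\beta_t)-\Pi(s_t)\Big].
$$

**Lemma C.3.** This is a chain with $L_0=O(n/A)$, $\rho_0=O(A)$ and $\mu_0=\Omega(1/T)$. The exposed set is small after at most $nT/400$ runs.

*Proof.* **Curvature.** As functions of $y$, both $s_t$ and $\beta_t$ have gradients and Hessians of norm $O(1)$. In particular, $g_i$ is Lipschitz. The Hessian of its $t$-th summand is $AH''vv^\top+O(A)$, where $v=\nabla\beta_t-\frac{\sqrt n}Ae_{i,t}$. The first term is positive semidefinite and has norm $O(n/A)$. Each block of coordinates occurs in at most two summands, so (C1) follows.

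**Values.** Write $\Phi=\sum_tE_t$, where

$$
E_t=\frac1n\sum_i\Big[\tfrac12u_{i,t}^2+AH(\beta_t-u_{i,t}/A)-AH(\beta_t)\Big]-\Pi(s_t).
$$

At $u=\mathbf 1$, each $E_t$ equals $E^*=\frac12-\Pi(1)$, and every $\frac12\|\cdot\|^2+g_i$ is stationary. Convexity of $H$ gives

$$
E_t\ge\frac1n\sum_i\big[\tfrac12u_{i,t}^2-H'(\beta_t)u_{i,t}\big]-\Pi(s_t).
$$

- If $s_t\ge1/8$, then $H'(\beta_t)=0$ and $\Pi(s_t)=\Pi(1)+s_t-1$. Since $\frac12u^2-\varsigma(u)\ge-\frac12$, we get $E_t\ge E^*$.
- If $s_t<1/8$, then $H'(\beta_t)\le3/4$ and $\Pi(s_t)\le\Pi(1)-7/8$. Hence $E_t\ge E^*+3/32$.

Therefore $u=\mathbf 1$ is a minimizer. Since $H$ is $1$-Lipschitz, $\Pi\ge0$ and $\Pi(1)\le11$, we also have

$$
\Phi(y)-\Phi^*\le\|y\|^2+11T.\tag{15}
$$

**Exposure.** The set $S$ consists of all blocks before some $t$, together with a set $I$ of at most $n/100$ coordinates in block $t$. Before a query to $i\notin I$, add $i$ to $I$. If this exceeds the size limit, expose all of block $t$ and move to block $t+1$ with $I=\{i\}$. The process ends when all blocks are exposed.

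For $y$ hidden outside $S$, we have $s_{t'}\le4/100<1/16$ for all $t'\ge t$. The summands of $g_i$ after $t$ therefore vanish. For $i\in I$, the other summands depend only on exposed coordinates. This proves (C3).

Completing a block takes at least $\lfloor n/100\rfloor\ge n/200$ runs. After at most $nT/400$ runs, at least $T/2$ blocks are incomplete. Every hidden point then has gap at least $3T/64\ge T/22$.

**PL condition.** Let $\eta=\|\nabla\Phi(y)\|$ and $r_{i,t}=\sqrt n\,\partial_{i,t}\Phi$, so that $\eta^2=\frac1n\sum_{i,t}r_{i,t}^2$. Differentiation gives

$$
r_{i,t}=u_{i,t}-H'(\beta_t-u_{i,t}/A)-\lambda_t\varsigma'(u_{i,t}),\qquad \lambda_t=\Gamma(s_t)+\Gamma'(s_t)(10+a_t-a_{t+1}),
$$

where $a_{T+1}=0$ and

$$
a_t=\frac An\sum_i\big[H'(\beta_t-u_{i,t}/A)-H'(\beta_t)\big].
$$

Since $\varsigma'$ vanishes outside $[-4,4]$, we have $|u_{i,t}|\le4+|r_{i,t}|$. It follows that $\|y\|\le4\sqrt T+\eta$ and $|a_t|\le\frac1n\sum_i|u_{i,t}|\le4+\eta$.

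*Case 1: some $s_t<1/8$.* Take the first such $t$. We claim that $\eta\ge1/16$, and we may assume $\eta\le1$. Then $\lambda_t\ge\Gamma(s_t)$ and $\beta_t=1-\Gamma(s_t)$.

- If $-2\le u_{i,t}\le1/4$, then $H'(\beta_t-u_{i,t}/A)\ge\frac12-\Gamma(s_t)$. Hence $-r_{i,t}\ge\frac12-u_{i,t}$.
- If $u_{i,t}<-2$, then $-r_{i,t}\ge2$.

In both situations $|r_{i,t}|\ge\frac12(\frac14-\varsigma(u_{i,t}))$, and this inequality is trivial when $u_{i,t}>1/4$. Averaging over $i$ gives $\eta\ge\frac12(\frac14-s_t)\ge1/16$. Now (15) yields

$$
\Phi-\Phi^*\le43T+2\eta^2=O(T\eta^2).
$$

*Case 2: all $s_t\ge1/8$.* Let $q(u)=\frac12u^2+AH(-u/A)-\varsigma(u)$. This function is $\frac12$-strongly convex and minimized at $1$. We have

$$
\Phi-\Phi^*=\frac1n\sum_{i,t}\big(q(u_{i,t})-q(1)\big),\qquad r_{i,t}=q'(u_{i,t}).
$$

Hence $\Phi-\Phi^*\le\eta^2$.

The two cases also show that the minimizer is unique, which completes (C2). ∎

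### C.4 Main Proof of Theorem 4.7

Let $\epsilon\le\Delta/1000$. Suppose that in every dimension some algorithm achieves expected gap at most $\epsilon$ within budgets $(\mathcal R,\mathcal T)$. We may assume $\mathcal R\le\mathcal T$. We prove each term of the lower bounds separately.

Choose absolute constants in this order: $c_1$ small, $c_2$ small, and $C$ large. The following two settings then satisfy (13).

- **Lemma C.2.** Whenever $BW^2\le201L/\rho$, take $\lambda=c_1\rho$ and $T=\lfloor c_2W\rho/\mu\rfloor\ge16W$.
- **Lemma C.3.** Whenever $\max\{100,L/\rho\}\le n\le c_2^2\chi^2$, take $A=\sqrt{n\rho/L}$, $\lambda=c_1\rho/A$ and $T=\lfloor c_2\chi/\sqrt n\rfloor\ge1$.

In the second setting, $n=\lfloor c_2^2\chi^2\rfloor$ is admissible because $\chi^2\ge C^2L/\rho$.

**Step 1: $\mathcal R=\Omega(K\chi)$.** Use Lemma C.2 with $B=2$ and $W=\lceil\sqrt{L/\rho}\rceil$. Give $g_1$ to the first $\lfloor N/4\rfloor$ clients and $g_2$ to the next $\lfloor N/4\rfloor$. Each cycle contains at most two runs. If $\mathcal R\le KT/8$, there are at most $2\lceil\mathcal R/K\rceil\le T/2$ runs, which contradicts Lemma C.1. Since $T=\Omega(\chi)$, the bound follows.

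**Step 2: $M\mathcal R=\Omega(\chi\min\{\chi,\sqrt N\})$.**

First suppose $N\le200L/\rho$. Use Lemma C.2 with $B=\lfloor N/2\rfloor$ and $W=\lceil\sqrt{L/(N\rho)}\rceil$. Among $B$ positive clients, one holds $g_1$, one holds $g_2$, and the rest hold $g_0$.

The two special clients participate at most $2M\mathcal R/N+2$ times in expectation. If $M\mathcal R\le NT/16$, this is at most $T/4$. By Markov's inequality, there are at most $T/2$ runs with probability at least $1/2$. Lemma C.1 therefore forces $M\mathcal R>NT/16=\Omega(\chi\sqrt N)$.

Now suppose $N>200L/\rho$. Use Lemma C.3 with $n=\lfloor\min\{N/2,c_2^2\chi^2\}\rfloor$ and the split allocation. There are at most $M\mathcal R$ runs, so $M\mathcal R>nT/400=\Omega(\chi\sqrt n)$.

**Step 3: $M\mathcal T=\Omega(\chi^2)$.** Use Lemma C.3 with $n=\lfloor c_2^2\chi^2\rfloor$ and the shared allocation. There are at most $M\mathcal T$ runs, so $M\mathcal T>n/400$.

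**Step 4: the statistical terms.** Let $\varepsilon_1,\dots,\varepsilon_n$ be independent uniform signs, and let $\mu r^2=8\epsilon$. On $\mathbb R^n$, take

$$
f_i(w)=\tfrac\mu2\|w-r\sqrt n\,\varepsilon_ie_i\|^2.
$$

The minimizer of the average has coordinates $w_i^*=r\varepsilon_i/\sqrt n$, and the initial gap is $4\epsilon\le\Delta$. In the associated AUC instance,

$$
V_0(\nabla f(w^*))+V_1(\nabla f(w^*))\le6\mu^2r^2n=48n\mu\epsilon.
$$

Suppose at most $n/2$ distinct components are queried. The remaining signs are uniform given the transcript, so the expected gap is at least $\frac\mu2\cdot\frac n2\cdot\frac{r^2}n=2\epsilon$.

Under the split allocation, $V_1=0$. Taking $n=\lfloor\min\{N/2,D_*^2/(48\mu\epsilon)\}\rfloor$ gives $M\mathcal R>n/2$.

Under the shared allocation, $V_0=0$. Taking $n=\lfloor\sigma_*^2/(48\mu\epsilon)\rfloor$ gives $M\mathcal T>n/2$.

If either value of $n$ is zero, the corresponding term is $O(1)$ and is covered by Step 1.

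Combining the four steps with $\mathcal T\ge\mathcal R$ gives $\mathcal R=\Omega(\mathcal R^*)$ and $\mathcal T=\Omega(\mathcal T^*)$. ∎

## Appendix D. Analysis of the Pairwise Objective

*Proof of Theorem 5.2.* Each $f$ is $L$-smooth, so we may take $\rho=L$. The estimates of $\gamma_1$ and $\gamma_2$ are independent, and both $V_0$ and $V_1$ are additive over the blocks of $\gamma$. Their sum is therefore unbiased for $\nabla F$ and satisfies the variance bound of Lemma 4.2 with $\zeta=\gamma$. The same holds for differences. The cost doubles.

Redefine $Q(x,y)=\mathbb E\|\gamma(x)-\gamma(y)\|^2$. Its square root is symmetric and satisfies the triangle inequality, and

$$
Q(x,y)\le\tfrac12L^2\|x-y\|^2\le L\,\mathcal B(x,y).
$$

Thus (4) and (12) hold, and Appendices B.3–B.6 apply without change.

In the instances of Appendix C, negative scores are constant, so $\gamma_2=0$ and $\gamma_1=\nabla f$. Applying Theorem 4.7 with both curvature parameters equal to $L/2$ gives the lower bounds. ∎
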